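\documentclass[10pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bma}{\begin{bmatrix}}
\newcommand{\ema}{\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf Linear port-Hamiltonian systems with a fixed Dirac structure: how many resistors are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every maximally monotone structure on $n$ real ports is the composition of a Dirac structure with at most $n$ scalar resistors, but the Dirac structure depends on the given structure. This paper determines the price of keeping the Dirac structure fixed. If arbitrary resistive structures are allowed, exactly $2n-1$ resistive ports are needed. If only uncoupled scalar resistors are allowed and $n\ge2$, no finite number suffices. For the structures that absorb at least a fraction $\varepsilon\le\frac12$ of the incident power, the least number of resistors is $(1+o(1))\binom n2\log_2(n/\varepsilon)$ as $n/\varepsilon\to\infty$. In particular, for fixed $\varepsilon$ it is asymptotic to $\frac12n^2\log_2n$, although these structures have only $n^2$ parameters.
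\end{abstract}

\section{Introduction}
A port-Hamiltonian model separates the way in which components are connected from the values of their physical parameters. The connections are described by a Dirac structure, energy storage by a Hamiltonian or a Lagrange structure, and dissipation by a resistive structure; see e.g. \cite{SchJ14}. The Dirac structure and the resistive structure can be merged into one maximally monotone structure \cite{GerHR21,MehS22}. Van der Schaft and Mehrmann \cite{SchM22} proved that conversely every maximally monotone structure $\M$ splits as $\M=\D\circ\R$, so that the two resulting definitions of a linear port-Hamiltonian DAE system agree; see \cite{MehS26} for the nonlinear setting. After diagonalization, their resistive structure consists of at most $n$ scalar resistors, where $n$ is the number of ports of $\M$.

In this decomposition most of the parameters of $\M$ end up in $\D$. It is natural to ask whether the result can be improved so that one Dirac structure serves for all $\M$ and only the resistances change. A fixed network terminated by adjustable one-ports is also the standard model of a reconfigurable wave device \cite{HouRMM26}. The lower bounds on the number of adjustable elements that we know of are dimension counts; see e.g. \cite{ZhaGCA26}. Such a count gives $n^2$ here, and for unitary matrices built from phase shifters the dimension count is attained \cite{RecZBB94}. The closest results of a metric nature concern the range over which the elements must be tuned. These are the entropy bound on phase shifts in \cite{HamBSVE24} and the bounds for passive tuners in \cite{NadHS26,NadG26}. They do not carry over directly, since our resistances range over all of $[0,\infty]$ and arbitrary internal feedback is allowed.

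The present paper shows that the dimension count is not of the right order. Let $m(n,\varepsilon)$ be the least number of scalar resistors with which one Dirac structure generates all maximally monotone structures on $n$ ports that absorb at least a fraction $\varepsilon$ of the incident power. The main result (Corollary \ref{cor:main}) is that, uniformly for $n\ge2$ and $0<\varepsilon\le\frac12$,
\[
m(n,\varepsilon)=\binom n2\log_2\frac n\varepsilon+O\Big(n^2\big(\log_2\log_2\tfrac{2n}\varepsilon\big)^3\Big).
\]
The reason is that, up to lower order terms, a resistor carries only one bit of information at the relevant scale, although it is a continuous parameter. By contrast, with a fully coupled resistive structure exactly $2n-1$ ports are needed to generate all maximally monotone structures (Proposition \ref{prop:coupled}). All results concern the real, static structures themselves, and the Dirac structures that we construct contain gyrators.

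\medskip\noindent
{\bf Notation} Flows and efforts are vectors in $\mR^n$, and $\log$ has base $2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The constants $C$ and those in $O(\cdot)$ are absolute unless stated otherwise, and may change from line to line. We write $\cay(M):=(I-M)(I+M)^{-1}$ and $\ell:=\log\log(2n/\varepsilon)$.

\section{Maximally monotone structures generated by a fixed Dirac structure}
A subspace $\M\subset\mR^n\times\mR^n$ of dimension $n$ is a \emph{maximally monotone structure} if $e^\top f\ge0$ for all $(f,e)\in\M$. It is a \emph{Dirac structure} if $e^\top f=0$ on $\M$. It is a \emph{resistive structure} if it is maximally monotone and $e^\top\hat f=\hat e^\top f$ for all $(f,e),(\hat f,\hat e)\in\M$. For a Dirac structure $\D$ on $n+m$ ports and a structure $\R$ on the last $m$ of them, put
\[
\D\circ\R:=\{(f,e)\mid (f,e,-f_R,e_R)\in\D\mbox{ for some }(f_R,e_R)\in\R\}.
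\]
Compositions of maximally monotone structures are maximally monotone \cite{MehS22}, and compositions of Dirac structures are Dirac structures \cite{SchJ14}.

The incident and reflected waves $a=\frac12(e+f)$ and $b=\frac12(e-f)$ satisfy $e^\top f=|a|^2-|b|^2$. Hence the maximally monotone structures are the graphs $b=Sa$ of the matrices with $\|S\|\le1$. We call $S$ the \emph{scattering matrix}. Dirac structures correspond to orthogonal $S$, and the graph $f=Me$ of a monotone map corresponds to $S=\cay(M)$.

We first allow arbitrary resistive structures. The doubling of ports in the following proof is modeled on Fitzpatrick's representation of monotone relations \cite{Fit88}.

\begin{proposition}\label{prop:coupled}
There is a Dirac structure $\D$ with $m$ resistive ports such that every maximally monotone structure on $n$ ports equals $\D\circ\R$ for some resistive structure $\R$, if and only if $m\ge2n-1$.
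\end{proposition}
\begin{proof}
Unused ports can always be added, so for sufficiency let $m=2n-1$. Split $f=(f_1,f')$ and $e=(e_1,e')$ with $f_1,e_1$ scalar. Let $\D$ consist of all $(f,e,-f_R,e_R)$ with
\[
f_R=(f_1,f',z),\quad e_R=(e_1,w,\tfrac12f'),\quad e'=w+\tfrac12z,\qquad z,w\in\mR^{n-1}.
\]
It has dimension $3n-1$ and $e^\top f=e_R^\top f_R$, so it is a Dirac structure.

Given $\M$, the subspace $\M\cap\{f'=0\}$ projects to a monotone subspace of the $(f_1,e_1)$-plane, which has dimension at most one. So the skew form $e_1\hat f_1-\hat e_1f_1$ vanishes on $\M\cap\{f'=0\}$. It therefore equals $\hat y^\top f'-y^\top\hat f'$ on $\M$, for some linear map $y:\M\to\mR^{n-1}$. Taking $z=e'-y$ and $w=\frac12(e'+y)$ maps $\M$ onto a subspace $\R_0$ on which $e_R^\top\hat f_R$ is symmetric and nonnegative. If $\mathcal F_1$ is the set of flows of $\R_0$, then $\R:=\R_0+(0\times\mathcal F_1^\perp)$ is a resistive structure. Since $\M\subset\D\circ\R$, equality holds by maximality.

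Conversely, let $Q_1,Q_2$ be the scattering matrices of the Dirac structures $\D\circ\{f_R=0\}$ and $\D\circ\{e_R=0\}$. A generic orthogonal $Q$ in the connected component of $-Q_1$ has $\operatorname{rank}(Q-Q_1)=n$ and $\operatorname{rank}(Q-Q_2)\ge n-1$. Write the corresponding Dirac structure as $\D\circ\R$, and choose $(f_R,e_R)\in\R$ as a linear function of its elements. By the choice of $Q$, the maps $f_R$ and $e_R$ have rank at least $n$ and $n-1$. The form $e_R^\top\hat f_R$ is symmetric and vanishes on the diagonal. So the two ranges are orthogonal, and $m\ge2n-1$.
\end{proof}

From now on the resistive structure is reticulated into scalar resistors. For a \emph{setting} $r\in[0,\infty]^m$ let $\R_r$ be given by $e_{R,k}=r_kf_{R,k}$, where $r_k=\infty$ means $f_{R,k}=0$. Let $S(r)$ be the scattering matrix of $\D\circ\R_r$. A resistor with $r_k\in(0,\infty)$ is called \emph{active}. The others are lossless and can be absorbed into $\D$.

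\begin{definition}
For $n\ge2$ and $0<\varepsilon\le\frac12$, let $m(n,\varepsilon)$ be the least $m$ for which there is a Dirac structure $\D$ on $n+m$ ports such that every $n\times n$ matrix $S$ with $I-S^\top S\ge\varepsilon I$ equals $S(r)$ for some setting $r$.
\end{definition}
The condition on $S$ says that $e^\top f\ge\varepsilon|a|^2$ on $\M$. The following facts are standard in network theory; for energy balances like those behind (ii) see e.g. \cite{NadHS26}.

\begin{lemma}\label{lem:basic}
{\rm(i)} As a function of one resistance $r_k$, the others being fixed,
\[
S=S_0+\frac{r_k}{r_k+r_0}\,(S_\infty-S_0),\qquad r_0\in(0,\infty),\quad \operatorname{rank}(S_\infty-S_0)\le1 .
\]
{\rm(ii)} The sensitivities $\sigma_k:=\|r_k\,\partial S/\partial r_k\|_F$ of the active resistors satisfy $\sum_k\sigma_k\le n$ at every setting.
\end{lemma}
\begin{proof}
Resistor $k$ has scattering coefficient $s_k=(r_k-1)/(r_k+1)$.

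(i) Composing $\D$ with the other resistors gives a contraction $\bma A&u\\ v^\top&\delta\ema$ on $n+1$ ports. If $|\delta|=1$, then $u=v=0$ and $S=A$. Otherwise $S=A+s_k(1-\delta s_k)^{-1}uv^\top$, which has the stated form with $r_0=(1+\delta)/(1-\delta)$.

(ii) We may assume that all resistors are active. Let $(Q_{ij})_{i,j=1,2}$ be the orthogonal scattering matrix of $\D$ and $\Theta=\diag(s_k)$. Then
\[
S=Q_{11}+Q_{12}\Theta(I-Q_{22}\Theta)^{-1}Q_{21},\qquad r_k\,\partial S/\partial r_k=\tfrac12(1-s_k^2)\,u_kv_k^\top,
\]
where $u_k$ is column $k$ of $Q_{12}(I-\Theta Q_{22})^{-1}$ and $v_k^\top$ is row $k$ of $(I-Q_{22}\Theta)^{-1}Q_{21}$. The wave incident on resistor $k$ is $v_k^\top a$, so conservation of power gives $\sum_k(1-s_k^2)v_kv_k^\top=I-S^\top S$. Transposing $Q$ gives $\sum_k(1-s_k^2)u_ku_k^\top=I-SS^\top$. Take traces and apply the Cauchy--Schwarz inequality.
\end{proof}

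Part (i) already yields a bound without error term. The integral in its proof is Hua's Poisson integral for the orthogonal group; cf. \cite{Hua63}.

\begin{proposition}\label{prop:poisson}
We have $m(n,\varepsilon)\ge\binom n2\log(1/\varepsilon)$. In particular, for $n\ge2$ no Dirac structure with finitely many scalar resistors generates all $S$ with $\|S\|<1$.
\end{proposition}
\begin{proof}
Let $\rho=\sqrt{1-\varepsilon}$, let $U$ be orthogonal, and choose $r$ with $S(r)=\rho U$. The function $S\mapsto\det(I-\rho U^\top S)$ is positive on contractions, equals $\varepsilon^n$ at $\rho U$, and is affine along lines of rank one. By Lemma \ref{lem:basic}(i) we can move the resistances one at a time to $0$ or $\infty$ without increasing it. Hence $\det(I-\rho U^\top Q)\le\varepsilon^n$ for one of the at most $2^m$ orthogonal matrices $Q=S(r)$ with $r\in\{0,\infty\}^m$.

The diffeomorphism $\phi(U)=(U-\rho I)(I-\rho U)^{-1}$ of the orthogonal group satisfies
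\[
\phi^\top d\phi=\varepsilon\,(I-\rho U)^{-\top}(U^\top dU)(I-\rho U)^{-1}.
\]
On skew-symmetric matrices $X\mapsto P^\top XP$ has determinant $(\det P)^{n-1}$. So $\det(I-\rho U)^{-(n-1)}$ has mean $\varepsilon^{-\binom n2}$ under the Haar probability measure. By Markov's inequality, each $Q$ serves a set of matrices $U$ of measure at most $\varepsilon^{n(n-1)}\varepsilon^{-\binom n2}=\varepsilon^{\binom n2}$. Thus $2^m\varepsilon^{\binom n2}\ge1$.
\end{proof}

\section{A lower bound for the number of resistors}
For fixed $\varepsilon$, Proposition \ref{prop:poisson} is only of order $n^2$. To go further we show that the matrices $S(r)$ can be covered by little more than $2^m$ small balls. There are two steps. First almost all resistors are replaced by open or short circuits. Then the essentially different values of the remaining ones are counted.

The first step uses a martingale of deletions and contractions, an idea due to Li and Schild \cite{LiS18} for graph Laplacians. Here the remaining resistances must in addition be rounded to a grid that does not depend on $\D$. Put
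\[
\lambda:=1+\max\{0,\ln(m/n^2)\},\qquad q:=\lceil128n^2\lambda\rceil,\qquad d:=\lceil2q\lambda\rceil .
\]
Call a setting \emph{coarse} if at most $d$ resistors are active, and these satisfy $\log r_k\in2^{-p_k}\mZ$ for integers $p_k\ge0$ with $\sum p_k\le2d$.

\begin{lemma}\label{lem:round}
For every $\D$ on $n+m$ ports and every setting $r$ there is a coarse setting $\tilde r$ with $\|S(\tilde r)-S(r)\|_F\le\frac12$.
\end{lemma}
\begin{proof}
We treat the resistors one at a time, at random, so that $S$ is a martingale. Suppose that $j$ resistors are still untreated. If one of them is not active, leave it unchanged and declare it treated. Otherwise choose an untreated resistor $k$ with $\sigma_k\le n/j$, which exists by Lemma \ref{lem:basic}(ii).

By Lemma \ref{lem:basic}(i), varying $r_k$ moves $S$ along a segment. If the segment is a point, set $r_k=0$. Otherwise let $h$ be its Frobenius length and let $x=hr_k/(r_k+r_0)$ be the position on it. Then
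\[
\sigma_k=\frac{x(h-x)}h\ge\tfrac12\min\{x,h-x\},\qquad
\Big|\frac{d\ln x}{d\ln r_k}\Big|\le1,\qquad\Big|\frac{d\ln\sigma_k}{d\ln r_k}\Big|\le1 .
\]

\emph{Case $j>q$.} By the symmetry $r_k\mapsto1/r_k$ assume $x\le h-x$, so that $x\le2n/j$. Let $r'$ be the least integer power of $2$ whose position $x'$ is at least $2n/q$. If there is none, let $r'=\infty$ and $x'=h$. In both cases $x\le x'\le4n/q$. Set $r_k=r'$ with probability $x/x'$, and $r_k=0$ otherwise. The step has mean zero and mean square at most $xx'\le8n^2/(qj)$. The resistor stays active with probability at most $q/j$.

\emph{Case $j\le q$.} Let $p_k=\lceil\log(q/j)\rceil$. Round $\log r_k$ to one of the two neighboring multiples of $2^{-p_k}$, with probabilities that give the step mean zero. Between these two values $\sigma_k\le2n/j$, and $\ln r_k$ changes by at most $j/q$. So the step has length at most $2n/q$.

Let $\tilde r$ be the final setting. Martingale increments are orthogonal, so
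\[
\mathbb E\|S(\tilde r)-S(r)\|_F^2\le\sum_{q<j\le m}\frac{8n^2}{qj}+\frac{4n^2}q\le\frac{8n^2\lambda}q\le\frac1{16}.
\]
The expected number of active resistors is at most $q+\sum_{q<j\le m}q/j\le q\lambda$. Moreover, with $p_k=0$ in the first case, always $\sum p_k\le q+\log(q^q/q!)\le3q\le2d$. By Markov's inequality the distance exceeds $\frac12$ with probability at most $\frac14$, and more than $d$ resistors are active with probability at most $\frac12$. So some outcome is as required.
\end{proof}

There are still infinitely many coarse settings, and $\D$ may involve arbitrarily many different scales. The next lemma removes this difficulty. It combines the bounded graph representations of Mehrmann and Poloni \cite{MehP12}, adapted to Dirac structures, with Postnikov's argument on degree vectors of forests \cite{Pos09}.

\begin{lemma}\label{lem:scales}
Let $\D$ be a Dirac structure on $N=n+m'$ ports and let $\kappa\ge1$ be an integer. The settings $r_k=2^{t_k}$, $t\in\mZ^{m'}$, can be divided into at most $2^{7N}\kappa^{m'}$ classes, on each of which $S(r)$ has Frobenius diameter at most $4N2^{-\kappa/2}$.
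\end{lemma}
\begin{proof}
Multiply the flow of resistive port $k$ by $2^{t_k/2}$ and divide its effort by $2^{t_k/2}$. This turns $\D$ into a Dirac structure $\D_t$ and all resistances into $1$. So $S(r)$ is the upper left block of the scattering matrix of $\D_t$.

Write $\D_t=\operatorname{im}\bma F\\E\ema$ with $F,E$ square. For $J\subset\{1,\dots,N\}$ let $F_J,E_J$ arise by exchanging the rows of $F$ and $E$ with index in $J$. Since $\sum_J\det E_J=\det(F+E)\ne0$, a set $J$ that maximizes $|\det E_J|$ has $E_J$ invertible. The matrix $Z=F_JE_J^{-1}$ is skew-symmetric. Exchanging two further rows $i,j$ multiplies the determinant by $z_{ij}^2$, so $|z_{ij}|\le1$. The scattering matrix of $\D_t$ is $\cay(Z)$, with the signs of the rows in $J$ reversed.

First divide the settings according to $J$ and to the residues of $t$ modulo $\kappa$. This gives at most $2^N\kappa^{m'}$ groups. Within one group
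\[
z_{ij}=w_{ij}\,2^{\kappa(\nu_i+\nu_j)/2},
\]
where the $w_{ij}$ are fixed and $\nu\in\mZ^N$ depends on $t$. Let $c_{ij}$ be the largest integer with $|w_{ij}|2^{\kappa c_{ij}/2}\le1$, and $c_{ij}=\infty$ if $w_{ij}=0$. Then $\nu_i+\nu_j\le c_{ij}$ for all $i,j$. If equality holds, $z_{ij}$ has a fixed value, and otherwise $|z_{ij}|\le2^{-\kappa/2}$.

Let $\Gamma(\nu)$ be the bipartite graph on two copies of $\{1,\dots,N\}$ whose edges are the pairs $(i,j)$ with equality, and divide the group according to $\Gamma(\nu)$. Within a class $\|Z-Z'\|_F\le2N2^{-\kappa/2}$. On skew-symmetric matrices $\cay$ has Lipschitz constant $2$, which gives the bound on the diameter.

It remains to count the graphs. Choose spanning forests $\Phi$ of $\Gamma(\nu)$ and $\Phi'$ of $\Gamma(\nu')$, and suppose that they have the same degree at every vertex. Then
\[
\sum_{\Phi}c_{ij}=\sum_\Phi(\nu_i+\nu_j)=\sum_{\Phi'}(\nu_i+\nu_j)\le\sum_{\Phi'}c_{ij}.
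\]
By symmetry equality holds, so $\Phi'\subset\Gamma(\nu)$, and likewise $\Phi\subset\Gamma(\nu')$. Thus $\xi=\nu-\nu'$ satisfies $\xi_i+\xi_j=0$ on the edges of $\Phi$. Every edge of $\Gamma(\nu)$ joins the ends of a path of odd length in $\Phi$, so it satisfies the same equation. Hence $\Gamma(\nu)\subset\Gamma(\nu')$, and by symmetry the graphs are equal. A forest on $2N$ vertices has degree sum at most $4N$, so there are at most $\binom{6N}{2N}\le2^{6N}$ graphs.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $n\ge2$, $0<\varepsilon\le\frac12$ and $m\le n^2\log(n/\varepsilon)$. For every $\D$ on $n+m$ ports, the matrices $S=S(r)$ with $0<I-S^\top S\le2\varepsilon I$ can be covered by $2^{m+O(n^2\ell^3)}$ Frobenius balls of radius $3\varepsilon$.
\end{proposition}
\begin{proof}
Let $T=S(r)$ be such a matrix. The M\"obius map
\[
\mu_T(Z)=T+(I-TT^\top)^{1/2}Z(I+T^\top Z)^{-1}(I-T^\top T)^{1/2}
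\]
is a bijection of the set of contractions, with inverse $\mu_{-T}$ \cite{Har74}. It is the composition of $Z$ with the Dirac structure whose scattering matrix is
\[
\bma T&(I-TT^\top)^{1/2}\\(I-T^\top T)^{1/2}&-T^\top\ema .
\]
So $Z(\cdot):=\mu_{-T}(S(\cdot))$ is generated by another Dirac structure with the same resistors, and $Z(r)=0$. Lemma \ref{lem:round} gives a coarse $\tilde r$ with $\|Z(\tilde r)\|_F\le\frac12$. Therefore
\[
\|S(\tilde r)-T\|_F=\|\mu_T(Z(\tilde r))-T\|_F\le2\varepsilon\cdot\tfrac12\cdot2=2\varepsilon .
\]

It suffices to divide the coarse settings into classes on which $S$ has diameter at most $\varepsilon$. There are $\sum_{i\le d}\binom mi\le\exp(\lambda d)$ choices for the set of active resistors, and at most $2^m$ choices for the values of the others. There are at most $\binom{3d}d2^{2d}\le2^{5d}$ choices for the $p_k$ and the fractional parts of the $\log r_k$. Absorb these choices into $\D$ and apply Lemma \ref{lem:scales} with $\kappa=\lceil2\log(4(n+d)/\varepsilon)\rceil$. Altogether there are at most
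\[
2^m\exp(\lambda d)\,2^{5d}\,2^{7(n+d)}\kappa^d
\]
classes. Finally $\lambda=O(\ell)$, $d=O(n^2\ell^2)$ and $\log\kappa=O(\ell)$.
\end{proof}

\begin{proposition}\label{prop:lower}
We have $m(n,\varepsilon)\ge\binom n2\log(n/\varepsilon)-O(n^2\ell^3)$.
\end{proposition}
\begin{proof}
We may assume $m=m(n,\varepsilon)\le n^2\log(n/\varepsilon)$. Then Proposition \ref{prop:cover} gives a cover of $\mathcal T=\{S\mid\varepsilon I\le I-S^\top S\le2\varepsilon I\}$, and we compare volumes. A Frobenius ball of radius $3\varepsilon$ has volume at most $(C\varepsilon/n)^{n^2}$. An $n\times n$ matrix with independent entries, uniform in $[-1,1]$, has norm at most $C\sqrt n$ with probability at least $\frac12$ \cite[Section 4.4]{Ver18}. So the unit ball $\mathcal B$ of the spectral norm has volume at least $(C\sqrt n)^{-n^2}$.

The image of Lebesgue measure under $S\mapsto W=S^\top S$ is $\gamma_n(\det W)^{-1/2}dW$ for a constant $\gamma_n$ \cite[Section 2.1]{Mui82}. With $v_n=\vol\{W=W^\top\mid0\le W\le I\}$ this gives $\vol\mathcal T\ge\gamma_nv_n\varepsilon^{n(n+1)/2}$. The ball $\frac34I+\frac14\mathcal B$ is mapped into $\{\frac14I\le W\le I\}$, so $4^{-n^2}\vol\mathcal B\le2^n\gamma_nv_n$. Consequently
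\[
2^{m+O(n^2\ell^3)}\ge\frac{(C\sqrt n)^{-n^2}\varepsilon^{n(n+1)/2}}{(C\varepsilon/n)^{n^2}}\ge2^{-O(n^2)}\,n^{n^2/2}\,\varepsilon^{-\binom n2}.\qedhere
\]
\end{proof}

The extra factor $\log n$ is not caused by the skew-symmetric part of $\M$. It is already present for well-conditioned resistive structures.

\begin{corollary}
Let $n\ge2$. If one Dirac structure with $m$ scalar resistors generates all structures $f=Re$ with $R=R^\top$ and $I\le R\le2I$, then
\[
m\ge\tfrac14n^2\log n-O\big(n^2(\log\log4n)^3\big).
\]
\end{corollary}
\begin{proof}
We may assume $m\le n^2\log2n$. The scattering matrices are the symmetric $S$ with $-\frac13I\le S\le0$. They form a spectral ball of radius $\frac16$ in a space of dimension $k=n(n+1)/2$. As above, its volume is at least $(C\sqrt n)^{-k}$, while a Frobenius ball of radius $\frac32$ meets this space in volume at most $(C/n)^k$. Apply Proposition \ref{prop:cover} with $\varepsilon=\frac12$.
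\end{proof}

\section{A Dirac structure that matches the lower bound}
Say that a family of structures has \emph{cost} at most $m$ if one Dirac structure with $m$ scalar resistors generates all of its members. When networks are interconnected through a fixed Dirac structure, their costs add. We use this in the following forms.
\begin{itemize}
\item[(a)] Scattering matrices can be multiplied, by feeding the reflected wave of one network into the next. A fixed orthogonal matrix costs nothing, and a diagonal contraction costs one for each entry that is not fixed at $\pm1$.
\item[(b)] Monotone maps can be added (parallel connection), and $M$ can be replaced by $P^\top MP$ for a fixed rectangular $P$ (transformer).
\item[(c)] A fixed linear bijection of $(f,e)$ that preserves $e^\top f$ costs nothing.
\item[(d)] The map $X+G^\top YG$ is obtained from the skew-symmetric map $\bma X&G^\top\\-G&0\ema$ by terminating its second group of ports with the graph of $Y$, flows and efforts being exchanged.
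\end{itemize}
Most resistors will only be used as switches, with values $0$ and $\infty$. The first lemma obtains one binary digit from each switch. Repeated folding by reflections was used in a similar way by Ben-Tal and Nemirovski \cite{BenN01}.

\subsection{Switched Dirac structures}
\begin{lemma}\label{lem:gyr}
Let $u,v$ be fixed vectors. The maps $\tau(uv^\top-vu^\top)$, where $\tau$ runs through an arithmetic progression with $2^p$ terms, have cost at most $p+1$.
\end{lemma}
\begin{proof}
By (b) it suffices to generate the gyrators $f_1=\tau e_2$, $f_2=-\tau e_1$. The maps
\[
g_\tau(f_1,f_2,e_1,e_2)=\big(f_1+\tau(f_2+e_2)-\tau^2e_1,\ f_2-\tau e_1,\ e_1,\ e_2-\tau e_1\big)
\]
preserve $e^\top f$ and satisfy $g_\tau g_{\tau'}=g_{\tau+\tau'}$. If $\mathcal N=\{f=0\}$, then $g_\tau\mathcal N$ is the gyrator with parameter $\tau$. The involution $\varrho$ that replaces $(f_2,e_2)$ by $(-e_2,-f_2)$ satisfies $\varrho g_\tau\varrho=g_{-\tau}$. It multiplies scattering matrices on the right by $\diag(1,-1)$. By (a) and (c), the option of applying $g_{\theta/2}\varrho g_{-\theta/2}=g_\theta\varrho$ therefore costs one, for any fixed $\theta$.

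Let $\delta$ be the step of the progression. We claim that the structures $g_{j\delta}\mathcal N$ and $g_{j\delta}\varrho\mathcal N$ with $0\le j<2^p$ have cost at most $p+1$. For $p=0$ take $\theta=0$. To pass from $p$ to $p+1$, take $\theta=(2^{p+1}-1)\delta$ and use $g_\theta\varrho g_{j\delta}=g_{\theta-j\delta}\varrho$. A final fixed $g_\tau$ shifts the progression.
\end{proof}

We measure small matrices by $\|Z\|_*:=n\max_{i,j}|z_{ij}|$. This norm is submultiplicative and satisfies $\|Z\|\le\|Z\|_*\le n\|Z\|$. It does not increase when entries are decreased in modulus. The next proof spreads out the entries of a matrix by random signs, as in \cite{AilC09}.

\begin{lemma}\label{lem:orth}
For every fixed $c\in(0,1)$ there is a family $\mathcal U$ of orthogonal matrices such that every orthogonal $U$ satisfies $\|U'^\top U-I\|_*\le c$ for some $U'\in\mathcal U$. As families of scattering matrices, both $\mathcal U$ and its transpose have cost at most $\frac12\binom n2\log n+O(n^2\ell)$, with a constant depending on $c$.
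\end{lemma}
\begin{proof}
Let $H$ be an orthogonal matrix with entries of modulus at most $\sqrt{2/n}$, such as the discrete cosine transform. For $\delta>0$ let $\mathcal K_\delta$ consist of the matrices $\Omega H^\top K_0H\Omega$, where $\Omega$ is a diagonal sign matrix and $K_0$ is skew-symmetric with entries in $\delta\mZ$ of modulus at most $\delta+C\log(2n)/\sqrt n$. By Lemma \ref{lem:gyr}, (a) and (b), the family $\cay(\mathcal K_\delta)$ has cost at most
\begin{equation}\label{eq:cost}
\binom n2\log\Big(1+\frac{\log2n}{\delta\sqrt n}\Big)+O(n^2).
\end{equation}
It is closed under transposition.

Let $K$ be skew-symmetric with $\|K\|\le1$. For random $\Omega$, each entry of $H\Omega K\Omega H^\top$ is a quadratic form in the signs. Its coefficient matrix has zero diagonal and Frobenius norm at most $2\|K\|_F/n\le2/\sqrt n$. By the Hanson--Wright inequality \cite[Section 6.2]{Ver18} it exceeds $t/\sqrt n$ in modulus with probability at most $C\exp(-t/C)$. So for some $\Omega$ all entries are at most $C\log(2n)/\sqrt n$ in modulus.

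Round the entries above the diagonal to neighboring points of $\delta\mZ$, independently and without bias. This gives a random $K'\in\mathcal K_\delta$. For fixed $x,y$ with $|x|,|y|\le1$, Hoeffding's inequality shows that $|x^\top(K'-K)y|>t\delta$ with probability at most $2\exp(-2t^2)$. Take union bounds over a net of the sphere, and over the rows and columns of the contractions $(I\mp K)^{-1}$. For some outcome we obtain
\[
\|K'-K\|\le C\delta\sqrt n,\qquad\|(I-K)^{-1}(K'-K)(I+K)^{-1}\|_*\le Cn\delta\sqrt{\log2n}.
\]
Now
\[
\cay(K')^\top\cay(K)-I=2(I-K')^{-1}(K'-K)(I+K)^{-1},
\]
and replacing $(I-K')^{-1}$ by $(I-K)^{-1}$ changes the right-hand side by at most $2\|K'-K\|^2$ in the spectral norm. Hence, for a small constant $c'$:
\begin{itemize}
\item $\delta_1=c'/\sqrt n$ gives $\|\cay(K')-\cay(K)\|\le\frac12$;
\item $\delta_2=c'/(n\sqrt{\log2n})$ gives $\|\cay(K')^\top\cay(K)-I\|_*\le c$.
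\end{itemize}

An orthogonal matrix with spectrum in the closed right half plane equals $\cay(K)$ for a skew-symmetric $K$ with $\|K\|\le1$. Every orthogonal $U$ can be written as $\diag(\pm1,1,\dots,1)W^2$ with $W$ of this kind. Approximating $W$ from $\cay(\mathcal K_{\delta_1})$ gives $U_1$ with $\|U_1^\top U-I\|\le1$. Then $U_1^\top U$ is again of this kind, and we approximate it from $\cay(\mathcal K_{\delta_2})$. So let $\mathcal U$ consist of the products of a sign, two factors from $\cay(\mathcal K_{\delta_1})$ and one factor from $\cay(\mathcal K_{\delta_2})$. Its cost, and that of its transpose, follow from \eqref{eq:cost}.
\end{proof}

\subsection{Exact realization}
Write $O_*(c)$ for any matrix with $\|\cdot\|_*\le Cc$. The constant $c$ is chosen small enough, independently of $n$ and $\varepsilon$, for the estimates below to hold. The continuous range of the resistors is used only in the next lemma.

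\begin{lemma}\label{lem:fill}
The maps $Y=\Delta^{1/2}(I+O_*(c))\Delta^{1/2}$, where $\Delta$ is diagonal and $\frac\varepsilon4I\le\Delta\le I$, have cost $O(n^2+n\ell)$.
\end{lemma}
\begin{proof}
Choose a diagonal $T$ whose entries are integer powers of $2$, with $T\le\Delta^{1/2}<2T$, and write $Y=TY_0T$. For small $c$, the diagonal entries of $Y_0$ are at least $\frac12$ and the other entries are at most $1/(2n)$ in modulus.

By (a), the scattering matrices $\bma0&s\\0&0\ema$ with $|s|\le1$ cost two. They belong to the maps $\bma1&-2s\\0&1\ema$. Place one of these, multiplied by $1/(4n)$, on each ordered pair of distinct ports. Their sum has the required off-diagonal entries and has diagonal entries below $\frac12$. Adding $n$ scalar resistors gives $Y_0$.

Finally, expanding the exponents in binary writes $T$ as a product of $O(\ell)$ diagonal matrices, the $i$-th having entries in $\{1,2^{-2^i}\}$. By Lemma \ref{lem:gyr} and (d), each factor costs at most $2n$.
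\end{proof}

It remains to reach the structures with small losses. For each pair of ports two numbers have to be set, one in the skew-symmetric part and one in the symmetric part. The accuracies they need depend on the losses, but the product of the two accuracies does not. A lattice of the type used in Frolov's cubature \cite{Fro76} lets both numbers share the same switches.

\begin{proposition}\label{prop:upper}
We have $m(n,\varepsilon)\le\binom n2\log(n/\varepsilon)+O(n^2\ell)$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:orth} to both orthogonal factors in a singular value decomposition of $S$. By (a), at cost $\binom n2\log n+O(n^2\ell)$ the problem is reduced to the matrices
\[
S=U\Sigma V^\top,\qquad U,V=I+O_*(c)\mbox{ orthogonal},\qquad0\le\Sigma_1\le\dots\le\Sigma_n\le\sqrt{1-\varepsilon}.
\]

\emph{Step 1: the monotone map.} Put $\Delta=(I-\Sigma)(I+\Sigma)^{-1}$, so that $1\ge\Delta_1\ge\dots\ge\Delta_n\ge\varepsilon/4$. Put $P=(V+U\Sigma)(I+\Sigma)^{-1}=I+O_*(c)$. The structure is the graph of $M=(V-U\Sigma)(V+U\Sigma)^{-1}=\Delta+O_*(c)$, and the symmetric part of $P^\top MP$ is $\Delta$. With $G_0=P^{-1}$ we get
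\[
M=G_0^\top\Delta G_0+X,\qquad G_0=I+O_*(c),\qquad X=-X^\top=O_*(c).
\]
Let $[\cdot]_+$ denote the strictly upper triangular part. The equation $\Xi=-[(G_0-I)(I+\Xi)]_+$ has a solution $\Xi=O_*(c)$ by the contraction principle. Then $\Lambda=G_0(I+\Xi)$ is lower triangular, $G=(I+\Xi)^{-1}$ is upper triangular with unit diagonal, and
\[
G_0=\Lambda G,\qquad\Lambda,G=I+O_*(c).
\]

\emph{Step 2: rounding.} Let $h=c\sqrt\varepsilon/n$ and
\[
\mathcal Z=\{(\alpha+\beta,\alpha-\beta)\mid\alpha\in h\mZ,\ \beta\in\sqrt2\,h\mZ\}.
\]
Since $1+\sqrt2$ is a unit of $\mZ[\sqrt2]$, the map $\diag(1+\sqrt2,1-\sqrt2)$ sends $\mathcal Z$ onto itself. Applying its powers shows that, for every $w>0$, every point of $\mR^2$ differs from some point of $\mathcal Z$ by at most $Chw$ in the first coordinate and at most $Ch/w$ in the second.

We construct, row by row, a skew-symmetric $X'$, an upper triangular $G'$ with unit diagonal, and a strictly upper triangular $W$. For $i<j$ put
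\[
\xi_{ij}=X_{ij}-\sum_{k<i}(G'_{ki}W_{kj}-G'_{kj}W_{ki}).
\]
Choose $(X'_{ij},G'_{ij})\in\mathcal Z$ near $(\xi_{ij},G_{ij})$, using $w=\sqrt{\Delta_i}$, and let $W_{ij}=\xi_{ij}-X'_{ij}$. By construction
\begin{equation}\label{eq:res}
\begin{array}{l}
X-X'=G'^\top W-W^\top G',\\[1mm]
\Delta^{-1/2}W=O_*(c\sqrt\varepsilon),\qquad\Delta^{1/2}(G-G')=O_*(c\sqrt\varepsilon).
\end{array}
\end{equation}
As $\frac\varepsilon4I\le\Delta\le I$, it follows that $W$ and $G'-I$ are $O_*(c)$, and hence so is $X'$. The coordinates $\alpha_{ij},\beta_{ij}$ of the chosen lattice points are therefore $O(c/n)$. Each of them lies in a fixed arithmetic progression with $O(\varepsilon^{-1/2})$ terms.

Let $x_1,\dots,x_n,y_1,\dots,y_n$ be the standard basis of $\mR^{2n}$ and write $u\wedge v=uv^\top-vu^\top$. Then
\[
\bma X'&G'^\top\\-G'&0\ema=\sum_ix_i\wedge y_i+\sum_{i<j}\big(\alpha_{ij}(x_i-y_i)\wedge x_j+\beta_{ij}(x_i+y_i)\wedge x_j\big).
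\]
By Lemma \ref{lem:gyr} and (b), these maps have cost at most $\binom n2\log(1/\varepsilon)+O(n^2)$.

\emph{Step 3: the remainder.} By (d) it remains to generate $Y=G'^{-\top}(M-X')G'^{-1}$. By \eqref{eq:res},
\[
Y=F^\top\Delta F+WG'^{-1}-(WG'^{-1})^\top,\qquad F=\Lambda\big(I+(G-G')G'^{-1}\big).
\]
Since $\Lambda$ is lower triangular and the $\Delta_i$ decrease, $\Delta^{1/2}\Lambda\Delta^{-1/2}=I+O_*(c)$. From \eqref{eq:res} and $\|\Delta^{-1/2}\|\le2/\sqrt\varepsilon$ we also get
\[
\Delta^{1/2}(G-G')G'^{-1}\Delta^{-1/2}=O_*(c),\qquad\Delta^{-1/2}WG'^{-1}\Delta^{-1/2}=O_*(c).
\]
Thus $\Delta^{-1/2}Y\Delta^{-1/2}=I+O_*(c)$, and Lemma \ref{lem:fill} applies. Adding the costs completes the proof.
\end{proof}

Propositions \ref{prop:lower} and \ref{prop:upper} together give the main result.

\begin{corollary}\label{cor:main}
There is an absolute constant $C$ such that for all $n\ge2$ and $0<\varepsilon\le\frac12$
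\[
-Cn^2\ell^3\le m(n,\varepsilon)-\binom n2\log\frac n\varepsilon\le Cn^2\ell,\qquad\ell=\log\log\frac{2n}\varepsilon .
\]
In particular $m(n,\varepsilon)=(1+o(1))\binom n2\log(n/\varepsilon)$ as $n/\varepsilon\to\infty$.
\end{corollary}

\begin{remark}
For a port-Hamiltonian DAE system defined by a maximally monotone structure and a Lagrange structure as in \cite{SchM22}, $n$ is the dimension of the state space plus the number of external ports. The lower bound concerns the generation of the maximally monotone structure itself. We make no claim about generating only its external behavior with a different Lagrange structure.
\end{remark}

\section{Conclusions}
The decomposition of a maximally monotone structure into a Dirac structure and a resistive structure can be made with a fixed Dirac structure, and the price depends on how far the resistive structure is reticulated. A coupled resistive structure needs $2n-1$ ports. Scalar resistors require a loss margin $\varepsilon$ when $n\ge2$, and their number exceeds the number of parameters by a factor asymptotic to $\frac12\log(n/\varepsilon)$. The second-order term in Corollary \ref{cor:main} has not been determined.

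\end{document}
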